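# The Secure Storage Capacity of a DNA Wiretap Channel Model with Polynomial Sequencing Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DNA wiretap channel of Vippathalla and Kashyap, all secrecy comes from molecules that the eavesdropper (Eve) fails to sample. We study an Eve who reads each of the $M$ stored molecules $M^\alpha$ times on average, $\alpha>0$, through a memoryless sequencing channel whose transition matrix has linearly independent rows. The molecules have logarithmic length, and the encoder may add a vanishing proportion of message-independent background DNA. When the authorized party (Bob) has noise-free reads, we give a single-letter formula for the secure storage capacity at every $\alpha$. The formula involves Schatten norms and Rényi divergences of the sequencing channel. If the molecules are long enough, a Bob who uses Eve's noisy sequencer at any larger depth exponent attains the same capacity as a perfect reader.

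## I. Introduction

A DNA archive is an unordered pool of short molecules, or oligos, which is read by sampling and sequencing. Clelland *et al.* [2] proposed hiding the oligos among background DNA, so that only a reader who knows the right PCR primers can amplify them. Vippathalla and Kashyap [1] recognized this as a wiretap channel [3]. For $M$ binary oligos of length $\beta\log M$ and noise-free reads, they showed that the secure storage capacity is $(1-1/\beta)(q_0-p_0)$. Here $p_0$ and $q_0\ge p_0$ are the probabilities that Bob and Eve miss a given oligo.

This protection depends on Eve's budget. If she reads each oligo a Poisson number of times with mean $\lambda$, then $q_0=e^{-\lambda}$, and a modest depth removes almost all secrecy. Sequencing errors were left as an open problem in [1]. They might seem to be of little help against a deep reader, who can group the reads of each oligo and take a consensus. We ask how much can be stored securely against an Eve who sees every oligo polynomially many times.

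### A. Our proposed strategy: Crowding the pool

Alice draws all her oligos from one crowded set of words, in which the reads of different oligos overlap too much to be grouped. Eve then observes a noisy linear image of the pool's frequency vector. Only a limited number of directions in this image rise above the sampling noise. If that number is much smaller than $M$, Eve learns a negligible fraction of the pool's entropy, and wiretap coding removes this leakage.

### B. Main contribution

We show that this strategy is optimal and compute its rate. Throughout, the sequencing channel is memoryless with linearly independent rows, and Alice may add a trace of background DNA.

- Theorem 2 gives the capacity for a noise-free Bob, at every polynomial depth for Eve.
- Theorem 3 gives the capacity when both parties use the same sequencer and Bob sequences polynomially deeper. It assumes a condition that holds whenever $\beta$ times the channel's uniform-input mutual information exceeds one.
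- Corollary 2 treats binary substitution errors, without any background. For example, any positive error rate gives a positive secure rate against $M^{2-\epsilon}$ reads, if $\beta$ is large enough.

The main difficulty is the converse. Alice may use decoys, repeat oligos, or correlate them so that their contributions to Eve's statistics cancel. We show that none of these devices raises the rate.

### C. Related work

The shuffling-sampling channel is due to Shomorony and Heckel [4]. Noisy reads at constant depth were studied in [5], [6], and Liu and Raviv [7] recently settled the capacity of the single-read channel with binary symmetric noise. Noisy frequency-based storage, aimed at short molecules, is studied in [8]. These works do not consider secrecy. Secret sharing for DNA mixtures appears in [9]. We know of no earlier secrecy capacity result at polynomial depth.

Eve's task resembles population recovery [10]–[13], where one estimates a distribution on strings from noisy samples. That literature bounds estimation error. We need instead the largest entropy that a random pool can retain.

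We borrow several tools. The genie for Bob comes from [1], [4], and the isolation of a word by a few coordinates from [11]. We use restricted invertibility [14], and the idea of conditioning until little further information is gained [15], [16]. The achievability proof uses channel resolvability [17] and a covering bound in the style of [18].

### D. Notation

Logarithms are to base 2, and $[y]^+=\max\{y,0\}$. A channel $V$ acts letter by letter on words. We write $\pi V$ for the output law under the input law $\pi$, and $I(P,V)$ for mutual information. For a scalar or vector function $g$, let $Vg(x)=\sum_zV(z|x)g(z)$. The Rényi divergence is $D_{1+t}(P\|Q)=\frac1t\log\sum P^{1+t}Q^{-t}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $e_x$ is a standard basis vector. Sums and counts over multisets respect multiplicity.

### E. Organization

Sections II and III present the two models and their capacities. Section IV contains the main proofs, and Section V discusses limitations. Appendices A–D prove the auxiliary results.

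## II. A DNA Wiretap Channel Model with Deep Sequencing

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $L/\log M\to\beta$, where $1/\log q<\beta<\infty$. Alice maps a uniform message $W\in\{1,\dots,2^{MLR}\}$, possibly at random, to a *pool* $S$, which is a multiset of $M$ words in $\Sigma^L$.

She may also add *background*. This is a public law $\pi_0$ on $\Sigma^L$, independent of the message, whose total concentration equals that of $M_0=o(M)$ oligos. The choice $M_0=0$ is allowed. Our codes need only a product law $\pi_0$, which models a single mixed-base synthesis [19].

Let $V$ be a channel from $\Sigma$ to a finite alphabet $\mathcal Z$, **with linearly independent rows**. This includes all $q$-ary symmetric and erasure channels of positive capacity. *Sequencing at depth $\lambda$* returns each $z\in\mathcal Z^L$ an independent Poisson number of times, with mean
$$\mu_S(z)=\lambda\Big(\sum_{x\in S}V(z|x)+M_0\,\pi_0V(z)\Big).\tag{1}$$
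Eve's observation $Z$ is obtained at depth $\lambda=M^\alpha$, where $\alpha>0$.

Bob has the noise-free channel of [1]. He receives each oligo $n$ times with probability $p_n$, independently and without order, where $p_0<1$. He also receives a Poisson$(M_0)$ number of words drawn from $\pi_0$.

A rate $R$ is achievable if some sequence of codes has vanishing error probability for Bob and $I(W;Z)\to0$. The supremum of achievable rates is the *secure storage capacity* $C_s$. For comparison, we recall the known result.

**Theorem 1** ([1, Theorem 2]). *Let $q=2$ and $M_0=0$. If Eve instead has a noise-free shuffling-sampling channel that misses each oligo with probability $q_0\ge p_0$, then $C_s=(1-1/\beta)(q_0-p_0)$.*

To state our result, let $\mathcal Q$ be the convex hull of the rows of $V$. Given a law $P$ on $\Sigma$, restrict attention to inputs in its support and to outputs reachable from them. Let $Q\in\mathcal Q$ be positive on those outputs, and let $c$ be a law with the same support as $P$. Set
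$$B(x,z)=\frac{\sqrt{c(x)}\,V(z|x)}{\sqrt{Q(z)}},$$
and define
$$\psi_s(P)=\begin{cases}\displaystyle\inf_{Q,c}\big\{\log\operatorname{Tr}[(BB^{\mathsf T})^s]+sD(P\|c)\big\},&0<s\le1,\\[2mm]\displaystyle\inf_Q\sum_xP(x)\,D_{1+1/s}\big(V(\cdot|x)\,\|\,Q\big),&s>1.\end{cases}\tag{2}$$
The second line is the Augustin information [20], with $Q$ restricted to $\mathcal Q$.

A *profile* $\mathbf P=(w_u,P_u)_u$ is a finite family of laws on $\Sigma$ with nonnegative weights summing to one. Put
$$H(\mathbf P)=\sum_uw_uH(P_u),\qquad\Psi_s(\mathbf P)=\sum_uw_u\psi_s(P_u),\qquad\phi(a,\mathbf P)=\inf_{s>0}\{sa+\Psi_s(\mathbf P)\},$$
and
$$h^*=\sup\big\{H(\mathbf P):\ \phi(\alpha/\beta,\mathbf P)<1/\beta\big\}.\tag{3}$$
For fixed $s$ there is only one linear constraint on the weights, so profiles with two components suffice.

**Theorem 2.** *For every $V$ with linearly independent rows and every $\alpha>0$, the model of this section has*
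$$C_s=(1-p_0)\Big[h^*-\frac1\beta\Big]^+.$$
*The upper bound holds even if secrecy is weakened to $I(W;Z)=o(ML)$.*

*Proof.* See Section IV. ∎

Informally, a profile describes a set of about $2^{LH(\mathbf P)}$ words, in which Eve can resolve about $2^{L\phi}$ directions. The constraint in (3) says that there are fewer such directions than oligos.

Let $\kappa=\log(q/\sigma_{\min}^2)$, where $\sigma_{\min}^2$ is the least eigenvalue of $VV^{\mathsf T}$. The following consequences are proved in Appendix A.

**Corollary 1.** *If some output letter is reachable from two input letters, then $C_s>0$ for all sufficiently small $\alpha>0$. If $\alpha\ge\beta\kappa$, then $C_s=0$.*

**Corollary 2.** *Let $V$ be binary symmetric with crossover probability $p\in(0,\frac12)$. The following hold even if $M_0=0$ is imposed.*

1. *If $s\alpha+\beta\log(1+(1-2p)^{2s})<1$ for some $s\in(0,1]$, then $C_s=(1-p_0)(1-1/\beta)$, so secrecy costs no rate.*
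2. *If $\alpha<\log\frac1{1-2p}$, then $C_s>0$ for every $\beta>1$.*
3. *If $\alpha<1$, then $C_s>0$ for all $\beta$ large enough in terms of $p$ and $\alpha$.*

## III. A DNA Wiretap Channel Model with a Common Sequencer

In the storage scheme of [1], the primers give Bob more reads of the informative oligos, but they do not make his reads more accurate. Suppose therefore that Bob also observes (1), with the same $V$, at depth $M^{\alpha_B}$. Let $\mathbf U$ be the profile consisting of the uniform law alone.

**Theorem 3.** *Let $V$ have linearly independent rows, and let $\alpha_B>\alpha>0$. If $\phi(\alpha_B/\beta,\mathbf U)>1/\beta$, then*
$$C_s=\Big[h^*-\frac1\beta\Big]^+.$$
*The condition holds whenever $\beta I(P,V)>1$ for the uniform law $P$.*

*Proof.* See Section IV. The last assertion follows from Lemma 4 in Appendix A. ∎

The formula does not involve $\alpha_B$. Under the stated condition, a depth advantage of $M^\epsilon$, for any $\epsilon>0$, is worth as much to Bob as exact knowledge of the pool.

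## IV. Proofs of Theorem 2 and Theorem 3

Write $r=1/\beta$, $a=\alpha/\beta$ and $b=\alpha_B/\beta$. Thus $M=2^{(r+o(1))L}$ and $\lambda=2^{(a+o(1))L}$. For Theorem 3, read $p_0=0$ below.

### A. Achievability part

We may assume $h^*>r$. Fix a profile with positive weights and
$$\phi(a,\mathbf P)<r<H(\mathbf P).\tag{4}$$
Choose $s$, laws $Q_u=\pi_uV$ and, if $s\le1$, laws $c_u$, so that the weighted sum $\bar\Psi$ of the objectives in (2) satisfies $sa+\bar\Psi<r$.

Split the $L$ positions into cells of sizes $n_u\sim w_uL$. Let $A$ be a product of type classes, one for each cell, whose types tend to the $P_u$ and have the same supports. Then $|A|=2^{L(H(\mathbf P)+o(1))}$. Let $\nu$ be uniform on $A$, and take
$$\pi_0=\bigotimes_u\pi_u^{\otimes n_u},\qquad M_0=\lceil M/L\rceil,\qquad Q=\pi_0V.$$
Outputs with $Q(z)=0$ cannot come from $A$, and we ignore them. Write $\mu_S=\mu_0+\lambda\sum_{x\in S}V(\cdot|x)$. The only property of the fixed part $\mu_0$ needed for secrecy is
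$$\mu_0\ge\lambda M_0Q/2.\tag{5}$$
Let $\mathbb P_S$ be the law of $Z$ given $S$.

**Lemma 1.** *Let $S$ consist of $M$ independent draws from $\nu$. There are a constant $t\in(0,1]$ and laws $\mathbb Q$ such that $\mathbb E\,D_{1+t}(\mathbb P_S\|\mathbb Q)=o(M)$.*

*Proof.* For independent Poisson counts with mean vectors $\mu$ and $\hat\mu$,
$$D_{1+t}=\frac{\log e}{t}\sum_z\big[\mu^{1+t}\hat\mu^{-t}-(1+t)\mu+t\hat\mu\big].\tag{6}$$

*Case $s>1$.* Take $t=1/s$, and let $\mathbb Q$ be Poisson with mean $\hat\mu=\mathbb E\mu_S$. For independent nonnegative $\xi_i$ with sum $\xi$, subadditivity and concavity of $y^t$ give
$$\mathbb E[\xi_i\xi^t]\le\mathbb E\xi_i^{1+t}+\mathbb E\xi_i\,(\mathbb E\xi)^t.$$
For a constant summand, the first term on the right can be omitted. Summing over the terms of $\mu_S(z)$ yields
$$\mathbb E\mu_S(z)^{1+t}\le\hat\mu(z)^{1+t}+M\lambda^{1+t}\,\mathbb E_\nu V(z|X)^{1+t}.$$
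By (5) and (6), the expected divergence is at most
$$\frac{\log e}{t}\,M\lambda\,(M_0/2)^{-t}\,\mathbb E_\nu\sum_z\frac{V(z|X)^{1+t}}{Q(z)^t}=M\,2^{tL(sa+\bar\Psi-r+o(1))}=o(M).$$

*Case $s\le1$.* Take $t=1$. Let $\sigma_j$ be the singular values of $B_A(x,z)=\sqrt{\nu(x)}V(z|x)/\sqrt{Q(z)}$. This matrix consists of rows of $\bigotimes_uB_u^{\otimes n_u}$, multiplied by a scalar whose square is $2^{\sum_un_uD(P_u\|c_u)+o(L)}$. Hence
$$d:=\sum_j\min\{1,\lambda\sigma_j^2\}\le\lambda^s\sum_j\sigma_j^{2s}\le2^{L(sa+\bar\Psi+o(1))},$$
and so $Ld=o(M)$.

The vector $y_S=\sum_{x\in S}V(\cdot|x)/\sqrt Q$ has covariance at most $MB_A^{\mathsf T}B_A$. Expand $y_S-\mathbb Ey_S$ in the right singular basis. Round the at most $d$ coordinates with $\lambda\sigma_j^2\ge1$ to multiples of $\lambda^{-1/2}$, and discard the others. Add back $\mathbb Ey_S$ and replace negative entries by zero, which cannot increase the error. The resulting $\hat y$ lies in a fixed set of size $2^{O(Ld)}$, and
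$$\mathbb E\|y_S-\hat y\|^2\le(M+1)d/\lambda.$$
Let $\mathbb Q$ be the uniform mixture, over that set, of the Poisson laws with means $\mu_0+\lambda\sqrt Q\,\hat y$. By (5) and (6),
$$D_2(\mathbb P_S\|\mathbb Q)\le O(Ld)+\frac{2\lambda\log e}{M_0}\|y_S-\hat y\|^2.$$
The expectation is $O(Ld)=o(M)$. ∎

Next, Bob needs a set $\hat S$ of at most $2M$ words that contains at least $(1-p_0-\epsilon)M$ oligos of $S$, with probability tending to one. In Theorem 2, the set of words he receives will do. For Theorem 3 we use the following result, proved in Appendix D.

**Proposition 1.** *Under the hypotheses of Theorem 3, any profile satisfying (4) can be replaced by one of no smaller entropy that satisfies both (4) and $\phi(b,\mathbf P)>r$. For such a profile and $S$ as in Lemma 1, Bob can compute a set that, with probability tending to one, contains only words of $S$ and all but $o(M)$ of its oligos.*

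Call a pool *good* if $D_{1+t}(\mathbb P_S\|\mathbb Q)\le M$. By Lemma 1, this has probability at least $1/2$ for large $M$. For each message, draw $2^{2M}$ pools independently from the ensemble conditioned on being good. Alice stores a uniformly chosen pool belonging to her message.

Bob looks for the unique pool in the codebook with at least $(1-p_0-\epsilon)M$ oligos in $\hat S$. An independent pool passes this check with probability at most
$$2^{M+1}(2M/|A|)^{(1-p_0-\epsilon)M}.$$
The average error probability therefore vanishes if $R<(1-p_0-\epsilon)(H(\mathbf P)-r)$.

Let $\bar{\mathbb P}$ be the average of $\mathbb P_S$ over good pools. Jensen's inequality, applied to the other pools of the same message, gives
$$\mathbb E\,I(W;Z)\le\mathbb E\log\Big(1+2^{-2M}\frac{\mathbb P_S(Z)}{\bar{\mathbb P}(Z)}\Big)\le\frac{2\log e}{t}\,2^{-tM}\,\mathbb E\Big(\frac{\mathbb P_S(Z)}{\bar{\mathbb P}(Z)}\Big)^{t/2}.$$
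We have $\mathbb E(\mathbb P_S/\mathbb Q)^t\le2^{tM}$ and $\mathbb E(\mathbb Q/\bar{\mathbb P})^t\le1$. By Cauchy–Schwarz, the last expectation is at most $2^{tM/2}$. Hence some sequence of codebooks has vanishing error and leakage. Letting $\epsilon\to0$ and $H(\mathbf P)\to h^*$ proves achievability.

**Remark 1.** In Theorem 2, the background can be dispensed with if
$$\sum_uw_u\log\max_z\sum_x\pi_u(x)\frac{V(z|x)^2}{Q_u(z)^2}<r.\tag{7}$$
Indeed, draw $M_0$ words $x_i$ independently from $\pi_0$, and put $\xi_i=V(z|x_i)$. A sum of independent nonnegative variables with total mean $m$ falls below $m/2$ with probability at most $\exp(-m^2/(8\sum\mathbb E\xi_i^2))$ [21]. Under (7), this is doubly exponentially small in $L$. So some fixed choice of the $x_i$ gives (5) for all $z$. Including these words among the $M$ oligos costs no rate.

### B. Converse part

Fix $h>\max\{h^*,r\}$. We show that Eve's reads, together with a small amount of advice, confine almost the whole pool to a list of $2^{hL}$ words.

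#### 1) Resolvable sets

**Definition 1.** A *resolver* of cost $\Lambda$ against a law $Q$ on $\mathcal Z^n$ is a nonempty set $C\subseteq\Sigma^n$ with a map $g:\mathcal Z^n\to\mathbb R^C$ such that
$$Vg(x)=e_x\quad(x\in C),\qquad\max_z\|g(z)\|\le\Lambda,\qquad\mathbb E_Q\|g\|^2\le\Lambda.$$
Its *size* is $|C|$.

Deleting words from $C$, along with their coordinates in $g$, leaves a resolver of the same cost. The single-letter formula enters through the next result, proved in Appendices B and C.

**Proposition 2.** *There is $\gamma>0$ such that the following holds for large $M$, with $\omega=2^{\gamma L}$. For every law $\pi$ on $\Sigma^L$, every set of at least $2^{hL}$ words contains a resolver against $\pi V$ of size at least $M\omega^2$ and cost $\lambda/\omega^2$.*

#### 2) From resolvers to tests

A resolver does not control interference from words outside it. We now deal with this interference.

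Let $\nu$ be any law on $\Sigma^L$. Draw a word from $(\nu+\pi_0)/2$, and replace each letter independently by a uniform letter with probability $1/L$. Let $Q_\nu$ be the law of a read of the resulting word.

A *test for $x$ against* $\mathcal R\subseteq\Sigma^L$ is a real function $g$ on $\mathcal Z^L$ with
$$Vg(x)=1,\quad\|g\|_\infty\le\frac\lambda\omega,\quad\sum_{x'\in\mathcal R}\nu(x')Vg(x')^2\le\frac1{M\omega},\quad\mathbb E_{Q_\nu}g^2\le\frac\lambda{M\omega}.\tag{8}$$
Let $\mathcal R_0=\Sigma^L$, and let $\mathcal R_{i+1}$ consist of the words of $\mathcal R_i$ that have no test against $\mathcal R_i$. Choose a constant integer $\ell$ with $\omega^\ell\ge M\omega^2\lambda^2$ for large $M$.

**Lemma 2.** *For large $M$ and every $\nu$, the set $\mathcal R_{\ell+1}$ contains no resolver against $Q_\nu$ of size at least $M\omega^2$ and cost $\lambda/\omega^2$.*

*Proof.* Suppose $(C,g)$ is one. Put $d=|C|$, $v_x=Vg(x)$, and
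$$N=I+\frac{d\omega^2}{\lambda}\,\mathbb E_{Q_\nu}gg^{\mathsf T},\qquad\Gamma_i=M\omega^2\sum_{x\in\mathcal R_i}\nu(x)v_xv_x^{\mathsf T}.$$
Then $\operatorname{Tr}N\le2d$, so $\det N\le2^d$. We claim that
$$v_x^{\mathsf T}(N+\Gamma_i)^{-1}v_x<1/\omega\qquad(x\in\mathcal R_{i+1}).\tag{9}$$
Otherwise, a multiple $y$ of $(N+\Gamma_i)^{-1}v_x$ satisfies $y^{\mathsf T}v_x=1$ and $y^{\mathsf T}(N+\Gamma_i)y\le\omega$. The three terms of this quadratic form give the three inequalities in (8) for $y^{\mathsf T}g$. Thus $x$ has a test against $\mathcal R_i$, which is impossible.

Let $N_i=\omega^{\ell-i}N+\Gamma_i$. Since $\Gamma_0\preceq\omega^\ell N$, we have $\det N_0\le(4\omega^\ell)^d$. For $i<\ell$, (9) gives
$$\operatorname{Tr}(N_{i+1}N_i^{-1})\le d/\omega+M\omega\le2d/\omega.$$
By the arithmetic–geometric mean inequality, $\det N_{i+1}\le(2/\omega)^d\det N_i$. Hence $\det N_\ell\le2^{(\ell+2)d}$, and the same inequality gives $\operatorname{Tr}N_\ell^{-1}\ge2^{-\ell-2}d$.

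On the other hand, $v_x=e_x$ on $C$, so (9) gives $\operatorname{Tr}N_\ell^{-1}<d/\omega$. This is a contradiction for large $M$. ∎

Together with Proposition 2, the lemma shows that
$$|\mathcal R_{\ell+1}|<2^{hL}\quad\text{for every }\nu.\tag{10}$$

A few other oligos could cancel the response of $x$ to its test, so we need a way to suppress them. By linear independence, there are functions $\zeta_j$ on $\mathcal Z$ with $V\zeta_j(j')=\mathbf 1\{j=j'\}$ for $j,j'\in\Sigma$. Fix a constant $k$. Given $x$, $g$ and a set $T$ of at most $k$ positions, define
$$g^T(z)=\prod_{i\in T}\zeta_{x_i}(z_i)\sum_{z'_T}V(z'_T|x_T)\,g(z'_T,z_{T^c}).$$
For a constant $K=K(V,k)$, we have $\|g^T\|_\infty\le K\|g\|_\infty$ and
$$Vg^T(x')=\mathbf 1\{x'_T=x_T\}\,Vg(x'),\qquad V[(g^T)^2](x')\le K^2\,V[g^2](x_T,x'_{T^c}).\tag{11}$$
The resampling in the definition of $Q_\nu$ turns $x'$ into $(x_T,x'_{T^c})$ with probability at least $(qL)^{-k}/4$. Therefore
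$$\mathbb E_{\nu V}(g^T)^2+\mathbb E_{\pi_0V}(g^T)^2\le L^{O(1)}\,\mathbb E_{Q_\nu}g^2.\tag{12}$$

#### 3) The information gained from one batch of reads

**Lemma 3.** *Fix an integer $J$ and $\delta\in(0,1)$. Let $S$ be any random pool, let $X$ be a uniformly chosen oligo of $S$, and let $\nu$ be the law of $X$. For some $i\le\ell$, let the observation $O$ consist of:*

- *reads $Z'$ of $S$ at depth $\lambda/J$;*
- *all oligos of $S$ outside $\mathcal R_i$;*
- *a sample $S_\delta$ containing each oligo of $S$ independently with probability $\delta$.*

*For large $M$, uniformly in the law of $S$,*
$$I(X;O)\ge\tfrac1{100}\,\nu(\mathcal R_i\setminus\mathcal R_{i+1})\log\omega-1.$$

*Proof.* Let $k=\lceil1/\delta\rceil$. For each $x\in\mathcal R_i\setminus\mathcal R_{i+1}$, fix a test $g$ against $\mathcal R_i$. Call $x'\in\mathcal R_i$ *heavy* for $x$ if $|Vg(x')|\ge\delta$, and *light* otherwise. For $|T|\le k$, the statistic
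$$f_T=\frac J\lambda\sum_{z\in Z'}g^T(z)-M_0\mathbb E_{\pi_0}Vg^T-\sum_{x'\in S\setminus\mathcal R_i}Vg^T(x')-\frac1\delta\sum_{\substack{x'\in S_\delta\\ \text{light}}}Vg^T(x')$$
is a function of $O$. Given $S$, its mean is the sum of $Vg^T$ over the heavy oligos of $S$. By (8), (11) and (12), its conditional variance $v$ satisfies $\mathbb Ev\le L^{O(1)}/\omega$.

Put $x$ on a list if $S_\delta$ contains a heavy word, or if $|f_T|\ge1/2$ for some $T$.

*A fixed word is rarely listed.* By (8), $S$ contains a heavy oligo with probability at most $1/(\delta^2\omega)$. Otherwise, every $f_T$ has conditional mean zero. Chebyshev's inequality and a union bound over $T$ show that $x$ is listed with probability at most $L^{O(1)}/\omega\le\omega^{-1/2}$.

*A stored word is often listed.* Condition on a pool containing $x$. If it has more than $k$ heavy oligos, then $S_\delta$ contains one with probability at least $1/2$.

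Otherwise, choose $T$ to separate $x$ from every other heavy word in the pool. By (11), the mean of $f_T$ is the multiplicity $m\ge1$ of $x$. The Poisson jumps and the centered sampling terms in $f_T$ are bounded by one, so its fourth cumulant is at most $v$. Thus
$$\mathbb Ef_T^2=m^2+v\ge1,\qquad\mathbb Ef_T^4\le8(m^4+3v^2+v)\le24(m^2+v)^2.$$
The Paley–Zygmund inequality gives $\Pr(|f_T|\ge1/2)\ge1/50$.

So $X$ is listed with probability at least $\nu(\mathcal R_i\setminus\mathcal R_{i+1})/50$ under the joint law of $(X,O)$. Under the product of the marginals, the probability is at most $\omega^{-1/2}$. Data processing for this event proves the lemma. ∎

#### 4) Evaluation of the upper bound

Consider any sequence of codes, with stored pool $S$, and let $X$ be a uniformly chosen oligo of $S$. Fix $\epsilon\in(0,1/2)$ and set
$$\tau_i=\epsilon^{\ell+1-i},\qquad\delta=\epsilon^{\ell+2},\qquad c_1=\frac{200\log q}{\gamma},\qquad J=\lfloor c_1/\tau_0\rfloor+1.$$
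Assign Eve's reads at random to $J$ batches. Given $S$, the batches are independent observations at depth $\lambda/J$.

We build side information $G$ in rounds, starting with nothing. Let $\nu_G$ be the conditional law of $X$ given $G$, and form the sets $\mathcal R_i$ for this law. Put
$$\theta_i=\mathbb E\,\nu_G(\mathcal R_i\setminus\mathcal R_{i+1}),\qquad0\le i\le\ell.$$
If $\theta_i<\tau_i$ for all $i$, stop. Otherwise, take the least $i$ with $\theta_i\ge\tau_i$, and append to $G$ the observation of Lemma 3, using a fresh batch. We call the oligos revealed in this way *advice*.

By Lemma 3, applied conditionally on $G$, the round lowers $H(X|G)$ by at least $\tau_i\gamma L/200$. By the minimality of $i$, its advice contains on average at most
$$\Big(\delta+\sum_{j<i}\tau_j\Big)M\le2\epsilon\tau_iM$$
oligos. Since $H(X)\le L\log q$, the values $\tau_i$ used in all rounds sum to at most $c_1$. So the procedure stops before the batches run out, and the total advice has entropy at most $2\epsilon c_1ML\log q+O(\log M)$.

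At the end, $G$ determines the list $\mathcal R_{\ell+1}$. It has fewer than $2^{hL}$ words by (10), and on average it misses at most $2\epsilon M$ oligos of $S$.

For Theorem 2, let $\hat Y$ be the multiset of stored oligos that Bob samples at least once. For Theorem 3, let $\hat Y=S$. In both cases Bob's observation depends on $W$ only through $\hat Y$, and $\mathbb E|\hat Y|=(1-p_0)M$.

A multiset of $n\le M$ words from the list can be described with $n(hL-\log M)+O(M)$ bits. Describing the remaining oligos directly, we obtain
$$H(\hat Y|G)\le(1-p_0)M(hL-\log M)+2\epsilon ML\log q+O(M).$$
Let $Z^*$ denote the batches used. Then
$$I(W;\hat Y)\le I(W;Z^*)+H(\hat Y|Z^*)\le I(W;Z)+H(\text{advice})+H(\hat Y|G).$$
If $I(W;Z)=o(ML)$, Fano's inequality now gives
$$R\le(1-p_0)(h-r)+2\epsilon(1+c_1)\log q.$$
The constant $c_1$ does not depend on $\epsilon$. Let $\epsilon\to0$ and then $h\downarrow\max\{h^*,r\}$. This completes the proofs of Theorems 2 and 3. ∎

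## V. Discussion

Secure DNA storage does not require Eve to miss any molecules. Sequencing noise and the loss of order together protect a crowded pool against polynomial depth, and (3) gives the exact trade-off between depth and rate.

If background is forbidden, the upper bound in Theorem 2 still holds. It is attained when near-optimal choices satisfy (7), but we do not know whether it is always attained. Our results are asymptotic, and the codes are random. We have not treated constant depth, insertions and deletions, a shared key, or an Eve who amplifies selected molecules between sequencing runs.

## Appendix A: Properties of the Formula

**Lemma 4.** *For all $P$ and $s>0$,*
$$\max\{I(P,V),\ H(P)-\kappa s\}\le\psi_s(P)\le\log|\operatorname{supp}P|.$$

*Proof.* Let $B_0$ be the matrix $B$ for $c=P$ and $Q=PV$. It represents a conditional expectation, so $\|B_0\|\le1$. Also $V(z|x)/PV(z)\le1/P(x)$. These two facts give the upper bound in the two ranges of $s$.

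For $s>1$, the lower bounds follow from $D_{1+1/s}\ge D$ and $\kappa\ge\log q$. Now let $s\le1$. Since $BB^{\mathsf T}\succeq\sigma_{\min}^2\operatorname{diag}(c)$, Jensen's inequality gives
$$\psi_s(P)\ge s\log\sigma_{\min}^2+(1-s)H(P)\ge H(P)-\kappa s.$$

Finally, write $B=\operatorname{diag}(c/P)^{1/2}B_0\operatorname{diag}(PV/Q)^{1/2}$. In the $n$th tensor power, keep only the $P$-typical rows and the $PV$-typical columns. On these, the products of $c/P$ and of $PV/Q$ are at least $2^{-nD(P\|c)-o(n)}$ and $2^{-o(n)}$, respectively. The retained part of $B_0^{\otimes n}$ has singular values at most one, and their squares sum to at least $2^{nI(P,V)-o(n)}$. Hence
$$\big(\operatorname{Tr}[(BB^{\mathsf T})^s]\big)^n\ge2^{n(I(P,V)-sD(P\|c))-o(n)},$$
which gives $\psi_s(P)\ge I(P,V)$. ∎

Since $\Psi_s\ge0$, we also have
$$\phi(a-\eta,\mathbf P)\ge(1-\eta/a)\,\phi(a,\mathbf P)\qquad(0<\eta<a).\tag{13}$$

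**Lemma 5.** *If $h>h^*$, there is $\eta\in(0,a)$ such that $\phi(a-\eta,\mathbf P)\ge r+\eta$ whenever $H(\mathbf P)\ge h$.*

*Proof.* Such a profile puts weight at least $h/(2\log q)$ on laws of entropy at least $h/2$. On that compact set, $I(P,V)$ has a positive minimum. So Lemma 4 gives $\Psi_s(\mathbf P)\ge c_0>0$, uniformly in $s$ and $\mathbf P$.

Choose $\theta<1$ with $\theta h>h^*$. Scale the weights of $\mathbf P$ by $\theta$, and put the remaining weight on a point mass. The new profile has entropy above $h^*$, so $sa+\theta\Psi_s(\mathbf P)\ge r$ for all $s$. Thus $\phi(a,\mathbf P)\ge r+(1-\theta)c_0$. Now apply (13). ∎

*Proof of Corollary 1.* For uniform $P$, the hypothesis gives $I(P,V)<\log q$. Give $P$ a weight $w\le1$ with $wI(P,V)<r<w\log q$, and put the remaining weight on a point mass. Taking $Q=PV$ in (2) shows that $\psi_s(P)\to I(P,V)$ as $s\to\infty$. So (4) holds for small $a$. If $a\ge\kappa$, Lemma 4 gives $\phi(a,\mathbf P)\ge H(\mathbf P)$ for every profile, and hence $h^*\le r$. ∎

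*Proof of Corollary 2.* For uniform $P$, $c$ and $Q$, the singular values of $B$ are $1$ and $1-2p$. This gives part 1.

Under the hypothesis of part 2, the function $s\alpha+\log(1+(1-2p)^{2s})$ equals one at $s=0$ and has negative derivative there. So (4) holds with weight slightly above $1/\beta$ on the uniform law and the rest on a point mass. In both parts, (7) holds because the maximum in it equals $1+(1-2p)^2\le1+(1-2p)^{2s}$ on the uniform cell.

For part 3, let $P$, $c$ and the background letter law be Bernoulli$(\delta)$, with $\delta=(1-\alpha)p^2/(2\beta)$. Both $\psi_1(P)$ and the left side of (7) are at most $\log(1+\delta/p^2)<(1-\alpha)/\beta$. Moreover, $H(P)\ge\delta\log(1/\delta)>1/\beta$ for large $\beta$. In all three parts, Remark 1 removes the background. ∎

## Appendix B: Resolvers in Type Classes

We use the following case of the restricted invertibility theorem.

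**Theorem 4** (Spielman and Srivastava [14]). *A nonzero real matrix $E$ with $n$ columns has a submatrix of $\lfloor\|E\|_F^2/(4\|E\|^2)\rfloor$ columns whose least singular value is at least $\|E\|_F/(2\sqrt n)$.*

We apply it in this form:

> **(RI)** Let the columns $v_x$, $x\in\mathcal T$, form a matrix of norm at most one, with $\sum\|v_x\|^2\ge F>0$. Then there are $C\subseteq\mathcal T$ with $|C|\ge F/8$ and a linear map of squared norm at most $4|\mathcal T|/F$ that sends $v_x$ to $e_x$ for all $x\in C$.

When $F<4$, take a longest column.

**Lemma 6.** *Suppose $g:\mathcal Z^n\to\mathbb R^{C_0}$ satisfies $\|Vg(x)-e_x\|\le1/4$ on $C_0$. Then there are $C\subseteq C_0$ with $|C|\ge|C_0|/11$ and a linear map of norm at most $5$ that sends $Vg(x)$ to $e_x$ for all $x\in C$.*

*Proof.* The matrix with columns $Vg(x)$ differs from the identity by at most $|C_0|/16$ in squared Frobenius norm. So at least $3|C_0|/4$ of its singular values are at least $1/2$. A map of norm at most $2$ turns it into a matrix with that many orthonormal rows. Apply (RI) with $F=3|C_0|/4$. ∎

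Call a resolver *universal* if its cost bound holds against $Q^{\otimes n}$ for every $Q\in\mathcal Q$. Tensor products of universal resolvers are universal, and their sizes and costs multiply. A single word, with $g\equiv1$, has cost one.

The uniform law on the type class of $P$ is at most $(n+1)^qP^{\otimes n}$. So if the positions of a universal resolver of cost $\Lambda$ are permuted uniformly at random, then
$$\mathbb E\,V[\|g\|^2](x')\le(n+1)^q\Lambda\quad\text{for every fixed }x'\in\Sigma^n.\tag{14}$$

**Lemma 7.** *Let $a'>0$ and let $\mathbf P$ be a profile. Consider type classes of lengths $n_u$, with $n_u/L\to w_u$ and types tending to $P_u$. They contain universal resolvers whose sizes have product at least $2^{L(\phi(a',\mathbf P)-o(1))}$ and whose costs have product at most $2^{L(a'+o(1))}$.*

*Proof.* Fix $P$ with support $\Sigma'$. Consider the triples $(P',y,\delta)$ for which, for some $n$, the type class of $P'$ in $(\Sigma')^n$ contains a universal resolver of cost $2^{ny}$ and size at least $2^{n\delta}$. By taking products, the closure of this set is convex. For $y\ge0$, let $f(P',y)$ be the largest $\delta$ in the closure. Then $f$ is jointly concave, nondecreasing in $y$, and takes values in $[0,\log q]$.

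The exponents $y$ and $f(P,y)$ are attained asymptotically along every sequence of types tending to $P$. To see this, repeat a nearly optimal resolver on a $1-\epsilon$ fraction of the positions, and append a fixed word to correct the type.

The main step is to prove that
$$\sup_{y\ge0}\{f(P,y)-sy\}\ge\psi_s(P)\qquad(s>0).\tag{15}$$

*Proof of (15) for $s\le1$.* The function $\chi(P')=\sup_y\{f(P',y)-sy\}+sH(P')$ is finite and concave on the simplex over $\Sigma'$. It has a supergradient at the relative interior point $P$. So there is a positive law $c$ on $\Sigma'$ such that
$$P\ \text{ maximizes }\ \chi(P')+s\sum_xP'(x)\log c(x).\tag{16}$$

Choose $Q\in\mathcal Q$ to minimize $\Theta=\operatorname{Tr}[(BB^{\mathsf T})^s]$. A minimizer exists because $\Theta$ diverges when $Q$ tends to zero at a reachable output. Put $\xi(z)=[(B^{\mathsf T}B)^s]_{zz}$. Then $\sum_z\xi(z)=\Theta$ and $\partial\Theta/\partial Q(z)=-s\xi(z)/Q(z)$. Optimality gives
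$$\sum_zV(z|x)\frac{\xi(z)}{Q(z)}\le\Theta\qquad(x\in\Sigma).\tag{17}$$

Let $n_*=(n+1)^q$. The matrix $B^{\otimes n}$ has at most $n_*$ distinct positive singular values. So one of them, $\sigma$, has a multiplicity $m$ with $m\sigma^{2s}\ge\Theta^n/n_*$. Let $\mathsf L$ and $\mathsf R$ have the corresponding orthonormal left and right singular vectors as columns, and denote their rows by $\mathsf L_x$ and $\mathsf R_z$.

Define $g_0(z)=\mathsf R_z/\sqrt{Q^{\otimes n}(z)}$ on reachable outputs, and $g_0=0$ elsewhere. Then
$$Vg_0(x)=\frac{\sigma\,\mathsf L_x}{\sqrt{c^{\otimes n}(x)}}\qquad(x\in(\Sigma')^n).$$
Since $\|\mathsf R_z\|^2\le\sigma^{-2s}\prod_i\xi(z_i)$, (17) gives $V[\|g_0\|^2](x)\le n_*m$ for every $x\in\Sigma^n$.

Some type class $\mathcal T$, of type $P'$, has $\sum_{x\in\mathcal T}\|\mathsf L_x\|^2\ge m/n_*$. Let $c_{\mathcal T}$ be the value of $c^{\otimes n}$ on it. By (RI), there are $C_0\subseteq\mathcal T$ with $|C_0|\ge m/(8n_*)$ and a linear image $g_1$ of $g_0$ such that $Vg_1(x)=e_x$ on $C_0$ and
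$$V[\|g_1\|^2](x)\le\Lambda:=4n_*^2|\mathcal T|c_{\mathcal T}/\sigma^2\qquad(x\in\Sigma^n).$$
Set $g_1$ to zero wherever $\|g_1\|>4\Lambda$. This changes each $Vg_1(x)$ by at most $1/4$ in norm. Lemma 6 then gives a universal resolver of size at least $m/(88n_*)$ and cost $25\Lambda$. As $|\mathcal T|\le2^{nH(P')}$, we get
$$\chi(P')+s\sum_xP'(x)\log c(x)\ge\frac1n\log(m\sigma^{2s})-o(1)\ge\log\Theta-o(1).$$
By (16), the left side of (15) is at least $\log\Theta+sD(P\|c)\ge\psi_s(P)$.

*Proof of (15) for $s>1$.* Let $Q$ attain the infimum in (2). Define the channel $\tilde V(z|x)\propto V(z|x)^{1+1/s}Q(z)^{-1/s}$, and put
$$\Delta=\mathbb E\log\frac{\tilde V(Z|X)}{V(Z|X)},\qquad\iota=\mathbb E\log\frac{V(Z|X)}{Q(Z)},$$
where $(X,Z)$ has law $P\times\tilde V$. Substitution gives $\psi_s(P)=\iota-s\Delta$. It therefore suffices to show $f(P,\Delta)\ge\iota$. Optimality of $Q$ gives
$$\sum_zP\tilde V(z)\frac{Q'(z)}{Q(z)}\le1\qquad(Q'\in\mathcal Q).\tag{18}$$

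Take joint types tending to $P\times\tilde V$, with the same support. For $x$ in the input type class, let $\mathcal D_x$ be the set of outputs having this joint type with $x$. Then $\varepsilon:=V(\mathcal D_x|x)=2^{-n\Delta+o(n)}$.

By (18) and the arithmetic–geometric mean inequality, $Q'^{\otimes n}\le2^{o(n)}Q^{\otimes n}$ on $\mathcal D_x$, uniformly in $Q'\in\mathcal Q$. So there is $d=2^{n\iota-o(n)}$ with
$$V(z|x)\ge d\,n_*\,Q'^{\otimes n}(z)\qquad(z\in\mathcal D_x,\ Q'\in\mathcal Q).$$
For $\bar X$ uniform on the input type class, it follows that
$$Q'^{\otimes n}(\mathcal D_x)\le\varepsilon/d,\qquad\mathbb E\,V(\mathcal D_x|\bar X)\le\varepsilon/d,\qquad\Pr(z\in\mathcal D_{\bar X})\le1/d,$$
where the last bound uses Markov's inequality.

If $d<16$, a single word suffices. Otherwise, draw $\lfloor d/16\rfloor$ independent copies $x_i$ of $\bar X$. Let $g_i(z)=1/\varepsilon$ if $z$ lies in $\mathcal D_{x_i}$ and in no other $\mathcal D_{x_j}$, and let $g_i(z)=0$ otherwise. Both $\|g(z)\|$ and $\mathbb E_{Q'^{\otimes n}}\|g\|^2$ are at most $1/\varepsilon$. Also $\mathbb E\|Vg(x_i)-e_i\|_1\le1/8$.

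So in some realization, at least half of the indices have error at most $1/4$. Keep those indices and apply Lemma 6. We obtain a universal resolver of size $2^{n\iota-o(n)}$ and cost $25/\varepsilon$. This proves (15).

*Dividing the cost among cells.* Use single words in cells of weight zero. For the other cells, let $f_u(y)=f(P_u,y)$, and put
$$\bar f(y)=\sup\Big\{\sum_uw_uf_u(y_u):\ y_u\ge0,\ \sum_uw_uy_u\le y\Big\}.$$
This function is concave and nondecreasing, so it has a supergradient $s\ge0$ at $a'$. For every $s'>s$, (15) gives
$$\bar f(a')-sa'\ge\sup_{y\ge0}\{\bar f(y)-s'y\}\ge\Psi_{s'}(\mathbf P)\ge\phi(a',\mathbf P)-s'a'.$$
Letting $s'\downarrow s$ yields $\bar f(a')\ge\phi(a',\mathbf P)$, which proves the lemma. ∎

## Appendix C: Proof of Proposition 2

Take $\eta$ from Lemma 5 and set $\gamma=\eta/5$. Suppose the proposition fails along a sequence of sets $A$ and laws $\pi$. We first place a large part of $A$ densely in a tree of type classes. We then build a resolver along that tree.

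*The tree.* Fix an integer $m>10(\log q)/\eta$. Fix a finite set $\mathcal U$ of positive laws on $\Sigma$ such that every law is pointwise at most $2^{\eta/10}u$ for some $u\in\mathcal U$.

Let $X$ be uniform on $A$, and order the positions at random. The average entropy of the $j$th letter given its predecessors is nonincreasing in $j$. Divide the ordering into consecutive blocks of length $n=\lceil L/m\rceil$, the last possibly shorter. For $j>n$, at least $j-n$ letters precede the block of the $j$th letter. Comparing with the chain rule shifted by $n$, we find an ordering for which
$$\sum_iH(X_i\mid\text{earlier blocks})\le\log|A|+n\log q.$$

Label each position $i$ by an element $u_i\in\mathcal U$ that dominates, within the factor $2^{\eta/10}$, the conditional law of $X_i$ given the earlier blocks. The labels of a block depend only on the earlier blocks, and
$$\mathbb E\sum_i\log\frac1{u_i(X_i)}\le\log|A|+n\log q+\eta L/10.\tag{19}$$

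A *cell* is the set of positions in one block with one label. Let $\tau(x)$ record the sizes and letter types of all cells of $x$. It takes $L^{O(1)}$ values. Let $A_\tau$ be the set of words of $A$ with record $\tau$.

Define a tree whose levels are the blocks. At a prefix of a word of $A_\tau$, use the labels above for the next block. At any other node, use any labels with the cell sizes prescribed by $\tau$. The children of a node are all blocks with the prescribed type in each cell. The leaf set $\mathbb T_\tau$ contains $A_\tau$, and $|\mathbb T_\tau|$ is the product of the sizes of the type classes.

For $x\in A_\tau$, we have $\log|\mathbb T_\tau|\le\sum_i\log(1/u_i(x_i))$. Also $\mathbb E\log|A_{\tau(X)}|=\log|A|-H(\tau(X))$. So (19) gives, for large $L$,
$$\mathbb E\log\frac{|\mathbb T_{\tau(X)}|}{|A_{\tau(X)}|}\le\frac{\eta L}4.$$
By Markov's inequality, some record $\tau$ satisfies both
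$$|A_\tau|\ge|A|/L^{O(1)}\quad\text{and}\quad|A_\tau|\ge2^{-\eta L/2}|\mathbb T_\tau|.\tag{20}$$

*The resolver.* There are at most $m|\mathcal U|$ cells. Along a subsequence, their relative sizes and types converge to a profile $\mathbf P$. By (20), $H(\mathbf P)\ge h$. Lemmas 5 and 7 give universal resolvers for the cells. Their sizes have product at least $2^{L(r+\eta-o(1))}$, and their costs have product $\Lambda\le2^{L(a-\eta+o(1))}$.

At each node, permute each cell's resolver uniformly and independently, and take the tensor product over the cells of the next block. Write $g^{x_{<j}}$ for the resulting map at the prefix $x_{<j}$. Let $C$ be the set of leaves each of whose blocks belongs to the resolver at its prefix. With $j$ indexing blocks, define
$$g_x(z)=\prod_jg^{x_{<j}}_{x_j}(z_j)\qquad(x\in C).$$
Then $Vg_x(x)=1$. If $x'\in C$ differs from $x$, the two words use the same resolver at their first differing block, so $Vg_x(x')=0$.

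Summing from the leaves upward gives $\|g(z)\|\le\Lambda$. The same summation, using (14) and the independence of the permutations, shows that $\mathbb E_{\pi V}\|g\|^2$ has mean at most $L^{O(1)}\Lambda$.

Every leaf belongs to $C$ with the same probability, and $|C|$ is deterministic. By (20), with probability at least $2^{-\eta L/2}/2$, at least a fraction $2^{-\eta L/2}/2$ of $C$ lies in $A$. By Markov's inequality, one such realization also has
$$\mathbb E_{\pi V}\|g\|^2\le2^{\eta L/2}L^{O(1)}\Lambda.$$
Restricting to $C\cap A$ gives a resolver of size at least $2^{L(r+\eta/2-o(1))}$ and cost $2^{L(a-\eta/2+o(1))}$. Since $2\gamma<\eta/2$, this contradicts the assumed failure. ∎

## Appendix D: Proof of Proposition 1

*Choice of profile.* Let $\mathbf P_\theta$ mix $\mathbf P$ and $\mathbf U$ with weights $1-\theta$ and $\theta$. Its entropy is at least $H(\mathbf P)$. By Lemma 4, both $\phi(a,\mathbf P_\theta)$ and $\phi(b,\mathbf P_\theta)$ are continuous in $\theta$.

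If $\phi(b,\mathbf P)>r$, no change is needed. Otherwise, let $\theta_0<1$ be the largest $\theta$ with $\phi(b,\mathbf P_\theta)\le r$. Put $s_0=(H(\mathbf P)-r)/(2\kappa)$. By Lemma 4, values $s\le s_0$ do not affect the infimum defining $\phi(b,\mathbf P_{\theta_0})$. Therefore
$$\phi(a,\mathbf P_{\theta_0})\le r-(b-a)s_0<r,$$
and a slightly larger $\theta$ has the required properties.

*Tests.* From now on, $\lambda=M^{\alpha_B}$, and $A$, $\nu$, $\pi_0$ are as in Section IV-A. By (13), Lemma 7 and (14), for some $\omega=2^{\gamma L}$ with $\gamma>0$, the set $A$ contains a resolver against $Q_\nu$ of size at least $M\omega^2$ and cost $\lambda/\omega^2$. Lemma 2 applies with these parameters, so $A\not\subseteq\mathcal R_{\ell+1}$.

The sets $\mathcal R_i$ are invariant under permutations within cells, and $A$ is a single orbit. Hence $A\subseteq\mathcal R_i\setminus\mathcal R_{i+1}$ for some $i$. In particular, each $x\in A$ has a test $g$ against $A$.

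If $V[g^2](x)>\lambda/\sqrt\omega$, replace $g$ by $g^2/V[g^2](x)$. This function is nonnegative, is at most $\lambda\omega^{-3/2}$, and has $Q_\nu$-mean at most $1/(M\sqrt\omega)$. Since $\nu V\le8Q_\nu$, in either case we have $Vg(x)=1$ and
$$\|g\|_\infty\le\frac\lambda\omega,\quad V[g^2](x)\le\frac\lambda{\sqrt\omega},\quad\mathbb E_{Q_\nu}g^2\le\frac\lambda{M\omega},\quad\mathbb E_\nu\min\{(Vg)^2,1\}\le\frac8{M\sqrt\omega}.\tag{21}$$

*The decoder.* Call $x'$ *heavy* for $x$ if $|Vg(x')|\ge\omega^{-1/8}$, and *light* otherwise. By (21), the expected number of heavy oligos is at most $8\omega^{-1/4}$. Fix an integer $k>4(\log q)/\gamma$. Bob splits his reads at random into $L^2$ batches $Y_j$. He accepts $x$ if, for all $j$ and all $|T|\le k$,
$$\frac{L^2}\lambda\sum_{z\in Y_j}g^T(z)-M_0\mathbb E_{\pi_0}Vg^T-M\,\mathbb E_\nu\big[Vg^T\,\mathbf 1_{\rm light}\big]\ge\frac12.$$
The left side is the sum of three terms: the total of $Vg^T$ over heavy oligos, the centered total over light oligos, and centered Poisson noise.

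With probability tending to one, the pool has the following two properties for all $x\in A$ simultaneously.

- There are at most $k$ heavy oligos. For one $x$, this fails with probability at most $(8\omega^{-1/4})^k=o(q^{-L})$.
- Every centered light total is at most $1/4$ in absolute value. By (21) and Bernstein's inequality, this fails for one pair $(x,T)$ with probability at most $\exp(-\Omega(\omega^{1/8}))$.

Fix such a pool and a word $x\notin S$. Some $T$ separates $x$ from all its heavy oligos. Acceptance then requires noise of at least $1/4$ in every batch. In one batch, this has probability at most $3/4$. If the variance is at most $1/32$, this follows from Chebyshev's inequality. Otherwise it follows from the Berry–Esseen theorem, since the Poisson jumps are $o(1)$. The batches are independent given $S$, so Bob accepts some false word with probability at most $q^L(3/4)^{L^2}\to0$.

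Finally, condition on a given oligo being $x$. With probability $1-o(1)$, no other oligo is heavy for $x$, so the heavy total equals one. By (11), (12) and (21), each noise term has mean square at most $L^{O(1)}/\sqrt\omega$. So all of them are at most $1/4$ in absolute value with probability $1-o(1)$. Together with the bound on the light totals, this implies acceptance. The expected number of rejected oligos is therefore $o(M)$, and Markov's inequality completes the proof. ∎
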